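# Learning against typical opponents with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for learning against an opponent who remembers the last $k$ outcomes of a repeated game use a training period at least as long as the number of such histories. We determine how long learning takes against a typical opponent, meaning a deterministic memory-$k$ strategy drawn uniformly at random. We assume a known game, known $k$, observed actions, a single uninterrupted play, and a learner with at least as many actions as the opponent. If the opponent has $\beta\ge2$ actions and $N=\beta^k$, the best attainable average reward is, for large $k$, a staircase in the number of rounds. Before $N^{5/8}$ rounds no learner earns more than it would against uniformly random play. Between $N^{5/8}$ and $N$ rounds the attainable reward is given by an explicit entropy formula. After $N$ rounds an $\epsilon$-best response can be learned. Both thresholds are located up to factors polynomial in $k$. Up to such factors, the optimal training period in every nontrivial game is either $N^{5/8}$ or $N$, and counting the learner's best outcomes decides which.

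## 1 Introduction

Opponents with bounded memory are a standard model of adaptive behavior in multi-agent learning. [Powers and Shoham, 2005] asked for a learner that approaches a best response against any such opponent, while remaining safe and doing well in self-play. Their training period grows with the number of histories the opponent can distinguish. Their guarantee also requires that the opponent either ignore its own past actions or give every action positive probability, since otherwise one exploratory move can be punished forever.

Other guarantees share this dependence. Methods that treat the opponent as a Markov decision process [Brafman and Tennenholtz, 2002; Ortner, 2010; Chakraborty and Stone, 2014] have bounds at least linear in the number of histories. Regret-based approaches restrict the comparison strategies or the way the opponent forgets [Arora *et al.*, 2012; Liu *et al.*, 2026]. Hardness results such as those of [Fortnow and Whang, 1994] use opponents designed to be difficult. Work on typical automata [Freund *et al.*, 1997; Cheng, 2026] concerns predicting outputs in time polynomial in the number of states. None of this tells us how long it takes to learn to play well against most bounded-memory opponents.

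We answer this question for deterministic opponents that condition on both players' actions. As an example, take the Prisoner's Dilemma with rewards 3 for mutual cooperation, 1 for mutual defection, 4 for defecting alone and 0 for cooperating alone. A memory-$k$ strategy is a table with $4^k$ entries. Figure 1 shows what can be earned against a random table. The learner gains nothing for an exponentially long time, and then obtains most of the possible gain after seeing only about the $5/16$ power of the number of entries.

| Rounds played | Best attainable average reward |
|---|---|
| fewer than $2^{5k/8}$ | $2.5$ |
| between $2^{5k/8}$ and $2^k$ | $3.66\ldots$ |
| more than $2^k$ | the value of the best response |

*Figure 1: The Prisoner's Dilemma against a typical opponent, for large $k$. Polynomial factors in the thresholds, and horizons polynomial in $k$, are ignored.*

A heuristic explains the exponent. Let $N=\beta^k$, where $\beta$ is the number of the opponent's actions. The learner cannot reset the opponent, so it returns to a familiar history only by chance, about $C=T^2/N$ times in $T$ rounds. Each return allows one informed choice. A profitable cycle of play therefore has length at most about $C$. With $C$ returns the learner can place about $C^2$ histories shortly before a profitable path and $C^2$ shortly after it. The path closes into a cycle when these two sets meet. This requires $C^4\approx N$, that is, $T\approx N^{5/8}$.

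Section 4 turns this plan into an algorithm, and Section 5 proves that no learner does better. Several ingredients have precedents. Merging many paths into one is the herding technique of [Kelsey and Kohno, 2006]. Detecting collisions at designated states is familiar from [van Oorschot and Wiener, 1999]. Greedy search in a random tree was studied by [Aldous, 1992]. Entropy constraints like ours appear in [Gossner *et al.*, 2006; Peretz, 2012].

## 2 Environment

The agent has action set $A$, and the opponent has action set $B$. We write $\alpha=|A|$ and $\beta=|B|$, and assume $\alpha\ge\beta\ge2$. An *outcome* is a pair in $A\times B$. The agent's reward function $R$ is scaled to lie in $[0,1]$.

A *state* is a word of $k$ outcomes. The opponent is given by a table $F$ from states to $B$ and a default history $x_0$. In round $t=0,1,\dots$ it replies $b_t=F(x_t)$ while the agent simultaneously plays $a_t$. The state $x_{t+1}$ is obtained by dropping the oldest outcome of $x_t$ and appending $(a_t,b_t)$.

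These transitions form a directed graph $G$, with one edge for each state and each action of the agent. Play is a walk in $G$. Every finite walk decomposes into simple cycles and one simple path from its starting state.

The agent knows $R$ and $k$, observes all actions, and may randomize. Its average reward over the first $T$ rounds is $U_T$. Throughout, $N=\beta^k$, the game is fixed and $k\to\infty$. "With high probability" means with probability tending to one. We write $X\lesssim Y$ if $X\le k^{O(1)}Y$ for large $k$, with an absolute constant in the exponent.

## 3 Typical Opponents

We draw $x_0$ and all entries of $F$ independently and uniformly. A round is *fresh* if its state has not occurred before. In a fresh round, $b_t$ is uniform and independent of the past and of $a_t$.

Three values describe what can be earned. The first two are
$$V_0=\max_{a}\frac1\beta\sum_b R(a,b),\qquad V_1=\max\{\mathbb E_Q R:\ Q\in\Delta(A\times B),\ H(Q)\ge\log\beta\},$$
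where $H$ is entropy. The third is the best-response value $V^*$, the largest mean reward of a simple cycle of $G$ reachable from $x_0$. Only $V^*$ is random.

Call the game *trivial* if some action earns $\max R$ against every opposing action. In a nontrivial game $V_0<V_1$. To see this, start from the distribution defining $V_0$, which has entropy $\log\beta$. Move a small mass, mostly to a best outcome and partly to an unused action. This raises both the reward and the entropy.

The value $V_1$ bounds what long cycles can earn.

**Lemma 1** *For all $\epsilon,\delta>0$ there is an $n_0$, independent of $k$, such that the following holds with probability at least $1-\delta$. Every simple cycle, and every simple path from $x_0$, with more than $n_0$ edges has mean reward below $V_1+\epsilon$.*

*Proof.* By compactness, distributions with mean at least $V_1+\epsilon$ have entropy at most $\log\beta-\eta$ for some $\eta>0$. So at most $(n+1)^{\alpha\beta}\beta^ne^{-\eta n}$ outcome words of length $n$ have such a mean. A word determines the cycle or path. If that cycle or path is simple, it belongs to $G$ with probability $\beta^{-n}$. Sum over $n>n_0$. ∎

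We use three classical facts about branching processes.

**(B1)** Let each particle independently draw a uniform $b\in B$ and have one child for each $a\in A$, displaced by $R(a,b)$. The largest displacement $M_h$ in generation $h$ satisfies, almost surely,
$$M_h/h\to\inf_{\theta>0}\theta^{-1}\log\Big(\beta^{-1}\sum_{a,b}e^{\theta R(a,b)}\Big)$$
[Kingman, 1975; Biggins, 1976]. This limit is at least $V_1$, because $\log\sum e^{\theta R}\ge\theta\,\mathbb E_QR+H(Q)$ for every $Q$.

**(B2)** A Galton–Watson process with offspring mean one and finite positive variance survives $k$ generations with probability $\Theta(1/k)$ [Athreya and Ney, 1972].

**(B3)** If the offspring is bounded and has mean $\alpha>1$, the generation sizes $Z_j$ satisfy $Z_j/\alpha^j\to Z$, with $Z>0$ almost surely on survival [Athreya and Ney, 1972].

## 4 A Herding Algorithm

The algorithm needs to randomize the state, to find profitable paths, and to merge two paths into one. We first construct these operations as if entries of $F$ could be looked up freely. We then show how to pay for the lookups in actual play.

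### 4.1 Three operations

Fix $\epsilon>0$, and call two of the agent's actions $0$ and $1$. By (B1), choose $h\ge1/\epsilon$ with $\mathbb EM_h\ge(V_1-\epsilon)h$. For a large constant $M$, the *template* is the action pattern
$$1\;0^{h+1}1\,f\;0^{h+2}1\,f\cdots 0^{h+M}1\,f,\qquad f=(*^h1)^{\lfloor k/(10h+10)\rfloor},$$
with every block of stars that meets the first or last $k$ positions replaced by ones. A *filling* replaces the remaining stars by actions. Let $L=O(k)$ be the length of the template and $\phi$ its number of stars. Take $M$ so large that, for large $k$,
$$\phi\ge(1-2\epsilon)L,\qquad \alpha^{-\phi}\le N^{-20},\qquad e^{-2\epsilon^2\phi/h}\le N^{-2}.$$

Each *marker* $10^{h+i}1$ occurs exactly once in a filling, at a position that does not depend on the filling. Any $k/5$ consecutive letters contain a marker and hence reveal their own position. So when a filling is played, the state after $t$ actions lies in a *layer* $X_t$, and the layers $X_k,\dots,X_L$ are disjoint. The first and last layers have $N$ states each, since their action words are fixed.

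Identify $B$ with $\mathbb Z_\beta$, and run two fillings from states in $X_k$. Each step consults a new layer of the table. The replies along the first walk are therefore independent and uniform. Independently of them, the difference between the two replies is zero when the walks share a state and uniform otherwise. If the action words differ somewhere, this has two consequences.

- **(W1)** The probability of ending in the same state does not depend on the starting states. Just after the first difference the common suffix has length zero, and its length then evolves by a rule that does not involve those states.
- **(W2)** The probability of sharing a state within $n$ steps after the first difference is at most $n/N$. The first such meeting requires $k$ consecutive equal replies at distinct states.

A *shuffle* plays a uniformly random filling.

**Lemma 2** *With high probability there is a distribution $\mu$ on $X_L$ such that, from every state, a shuffle ends within total variation distance $N^{-5}$ of $\mu$.*

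*Proof.* Every shuffle passes through $X_k$. Let $p_x$ be the law of its end state from $x\in X_k$. The quantity $\mathbb E\langle p_x,p_{x'}\rangle$ is the probability that two independent fillings end together. The fillings are identical with probability $\alpha^{-\phi}$, so (W1) gives $\mathbb E\|p_x-p_{x'}\|_2^2\le2N^{-20}$. Now use $\|\cdot\|_1^2\le N\|\cdot\|_2^2$, Markov's inequality, and a union bound over $x$ with $x'$ fixed. ∎

We will use fewer than $N^2$ shuffles, so we may treat their end states as independent samples from $\mu$.

The *greedy filling* fills each block of stars, in order, with the $h$ actions that earn most during that block. It requires $O(k)$ lookups.

**Lemma 3** *With high probability, the greedy filling has mean reward at least $V_1-4\epsilon$ from every state.*

*Proof.* From a fixed state in $X_k$, all entries consulted are distinct. The $\phi/h$ block totals are therefore independent copies of $M_h$. By Hoeffding's inequality, the mean reward on the stars is below $V_1-2\epsilon$ with probability at most $N^{-2}$. Take a union bound over $X_k$ and use $\phi\ge(1-2\epsilon)L$. ∎

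**Lemma 4** *With high probability, $F$ has the following property. Given any two states, a randomized procedure finds action words of length $L+2k$ that lead them to a common state, except with probability $2^{-k^2}$. It makes $\lesssim1$ lookups, all at states reached from the given ones by at most $L+2k$ known actions.*

*Proof.* Identify $\beta$ of the agent's actions with $\mathbb Z_\beta$. This is where $\alpha\ge\beta$ is needed. Number the two given states $e=0,1$.

A *trial* applies an independent shuffle to each state and draws uniform $\xi_1,\dots,\xi_{2k}\in\mathbb Z_\beta$. For a word $v\in\mathbb Z_\beta^r$ with $r\le k$, let $y_e(v)$ be the state reached after shuffle $e$ by playing
$$\xi_1,\dots,\xi_{k-1},\ \xi_k+e,\ \xi_{k+1}+v_1,\dots,\xi_{k+r}+v_r.$$
The empty word is *alive*. If $v$ is alive, $|v|<k$ and $F(y_0(v))=F(y_1(v))$, then its $\beta$ one-letter extensions are alive. An alive word of length $k$ gives the same last $k$ outcomes on both sides, so $y_0(v)=y_1(v)$. A *batch* runs $k^2$ trials and is abandoned after $k^4$ alive words.

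Consider a batch from a fixed pair of states. Replace the entries $F(y_e(v))$ by independent labels. In each trial the alive words then form a critical Galton–Watson tree, independent of $\xi$, of expected size $k+1$. By (B2) and Markov's inequality, the batch succeeds with high probability.

This replacement changes nothing unless a consulted state $y_e(v)$ equals another consulted state. Within one trial, such states with the same $|v|<k$ have different action words. For any other pair, equality of action words imposes $k$ equations, each determining a new coordinate of $\xi$. It therefore has probability at most $1/N$. Only $\lesssim1$ states are consulted, so the real batch also succeeds with high probability.

Hence, for all but a vanishing fraction of tables, a batch from the fixed pair succeeds with probability at least $2/3$. By Lemma 2 it then succeeds with probability at least $1/2$ from every pair. Run $k^2$ batches. ∎

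### 4.2 Building a profitable cycle

A *$d$-harbor* consists of a hub state $g$, a set $S\subseteq X_L$ with $\mu(S)\ge1/d$, and known action words of length at most $16dL$ leading from each state of $S$ to $g$. A harbor substitutes for a reset. From any state, $k^2d$ shuffles reach $S$ except with probability $e^{-k^2}$, and the agent then walks to $g$. So a lookup at a state $\lesssim d$ known actions away from $g$ costs $\lesssim d$ rounds.

The procedure Funnel$(m,n)$ plays $m$ sequences of $n$ shuffles, each starting from the current hub. It records the set $S$ of all $mn$ shuffle end states. It then merges the ends of the $m$ sequences in pairs, along a balanced binary tree, until one state $g$ remains. It returns $(S,g)$. Figure 2 shows how funnels are used, first to improve the harbor and then to close a cycle.

```
Set d = least power of two that is at least N^(1/2)
Play 16d shuffles; use their end states as a harbor,
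    with the last one as hub
while d > N^(3/8)
    Set d = d/2
    Replace the harbor by Funnel(ceil(16N/d^2), d)
Set n = ceil(N^(1/4)) and (S, g) = Funnel(n, n)
Build a path from g out of ceil(n/epsilon) greedy fillings
repeat
    Go to the end of the path and play up to n shuffles
until a shuffle ends in S
Walk to g, and repeat the resulting closed walk forever
```

*Figure 2: The Herder algorithm*

**Theorem 1** *Let $\alpha\ge\beta\ge2$. There is an absolute constant $c$ such that, for every $\epsilon>0$, with high probability Herder achieves $U_T\ge V_1-8\epsilon$ for all $T\ge k^cN^{5/8}$ against the random opponent.*

*Proof.* Fix a table satisfying Lemmas 2–4. We first note that a set $S$ of $s\le N$ independent samples from $\mu$ has
$$\mu(S)\ge s/(16N)\tag{1}$$
except with probability $e^{-s/32}$. Indeed, states of mass below $1/(2N)$ have total mass at most $1/2$. As long as $\mu(S)<1/4$, each sample therefore adds mass at least $1/(2N)$ with probability at least $1/4$. Hoeffding's inequality gives (1).

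By (1), the opening shuffles form a $d$-harbor. In Funnel$(m,n)$ the routes to $g$ have length at most $nL+O(k^2)\le2nL$. So (1) also shows that each pass through the while loop produces a $d$-harbor for the new $d$. A pass makes $\lesssim m$ returns to the old hub and costs $\lesssim md\lesssim N/d$ rounds. The whole loop costs $\lesssim N^{5/8}$ rounds.

After the loop each lookup costs $\lesssim N^{3/8}$ rounds. The last funnel and the greedy path need $\lesssim N^{1/4}$ lookups. By (1), the final set $S$ has $\mu(S)\ge1/(16\sqrt N)$. With high probability the repeat loop therefore ends within $k^2n$ attempts. Again the cost is $\lesssim N^{5/8}$ rounds, and all failure probabilities sum to $o(1)$.

The closed walk has at least $nL/\epsilon$ rounds with mean reward at least $V_1-4\epsilon$, and at most $3nL$ other rounds. Its mean reward is at least $V_1-7\epsilon$. For large $c$, the training rounds and one incomplete lap are a vanishing fraction of $T$. ∎

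### 4.3 Finding the short cycles

By Lemma 1, only short cycles can earn appreciably more than $V_1$. Fix $n_0$ and let $j=\lceil3\log_\alpha k\rceil$. Consider the action words that consist of $j$ arbitrary actions followed by $k+n_0$ actions of period at most $n_0$. A *sweep* plays each of these words $kN$ times, each time after a shuffle. It takes $\lesssim N$ rounds.

**Lemma 5** *With high probability, a sweep traverses every simple cycle of length at most $n_0$ that is reachable from $x_0$.*

*Proof.* There are boundedly many possible cycles, so fix one, given by a primitive outcome word $w$ of length $n$. Define the *depth* of a state as the least $r$ such that its last $k-r$ outcomes occur consecutively in $www\cdots$.

A state of depth $1\le r\le j$ has $\alpha\beta$ possible predecessors, all of depth $r+1$. A state of depth zero has $\alpha\beta-1$ possible predecessors of depth one. These sets are disjoint for different states, and each possible predecessor is an actual one with probability $1/\beta$. So the states leading into the cycle, arranged by depth up to $j$, form a Galton–Watson process with mean $\alpha$ after its first generation.

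Let $Y$ be generation $j$. By (B3), with high probability either $Y$ is empty or $|Y|\ge k^2$. If $Y$ is empty, the cycle is reachable only from depth below $j$, which with high probability excludes $x_0$. Suppose then that $|Y|\ge k^2$, and condition on the entries of depth at most $j$.

For $y\in Y$, let $q_y$ be the probability, given $F$, that a random filling from a fixed state of $X_k$, followed by the actions of $y$, ends at $y$. For $0\le i<k$, a successful walk passes through a state made of $k-i$ template rounds and the first $i$ outcomes of $y$. Assign such states to layer $L+i$. All layers are still disjoint, for the following reasons.

- Up to layer $L+0.7k$, a marker among the first $0.3k$ actions identifies the layer.
- From layer $L+0.3k$ on, the depth is exactly $k-i+j$, which identifies the layer. It is below $0.4k$ when $i>0.7k$.
- Before layer $L+0.3k$, positions $0.4k$ to $0.7k$ contain a marker exactly once and cannot have period $n$. The depth is then at least $0.4k$.

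All these states have depth above $j$, so their entries are unconditioned. The description of two walks in Section 4.1 therefore applies, and $\mathbb Eq_y=1/N$. By (W2), two independent walks share a state at or after layer $L$ with probability $O(k/N)$. Hence $\mathbb Eq_y^2=O(k/N^2)$.

Distinct $y,y'\in Y$ differ within their first $j+n$ outcomes, so successful walks to them are apart from layer $L+j+n$ on. Splitting according to whether they share a state in the preceding $j+n$ layers gives
$$\mathbb Eq_yq_{y'}\le\frac1N\Big(\frac1N+O\Big(\frac kN\Big)\frac{\beta^{j+n}}N\Big)=\frac{1+o(1)}{N^2}.$$
By Chebyshev's inequality, $\sum_yq_y\ge2/N$ with high probability. By Lemma 2, the sweep then reaches $Y$ except with probability $e^{-k}$. Continuing the periodic actions takes it around the cycle. ∎

**Theorem 2** *Let $\alpha\ge\beta\ge2$. There is an absolute constant $c$ such that, for every $\epsilon>0$ and all large $k$, some learner achieves $U_T\ge V^*-\epsilon$ for all $T\ge k^cN$, with probability at least $1-\epsilon$, against the random opponent.*

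*Proof.* Take $n_0$ from Lemma 1 with both parameters equal to $\epsilon/2$, and run a sweep. If it finds a cycle of length at most $n_0$ with mean above $V_1$, sweep again until the best such cycle is entered, and stay there. Otherwise run Herder with parameter $\epsilon/16$. Lemmas 1 and 5 and Theorem 1, whose proof applies from any starting state, give the claim. ∎

## 5 Lower Bounds

Fix any learner. We may condition on its random choices and tell it $x_0$. The states $x_0,\dots,x_{T-1}$ are called *visited*. We begin with the later threshold.

**Lemma 6** *For each $n\le k$, the probability that some visited state lies on a simple cycle of length $n$ is at most $(T+k)/N$.*

*Proof.* Let $s_r$ count the visited states whose last $r$ outcomes have period $n$, so that $s_n\le T$. A state counted in $s_{r+1}$, other than $x_0$, follows one counted in $s_r$. That predecessor determines both the action and the reply needed to continue the period. Including the contribution of $x_0$, we get $\mathbb Es_{r+1}\le\mathbb Es_r/\beta+\beta^{n-r-1}$. Hence $\mathbb Es_k\le(T+k)\beta^{n-k}$.

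A state on a cycle of length $n\le k$ has period $n$ and determines the cycle. When the first of the cycle's states is visited, all $n$ entries on it are unknown. They have the required values with probability $\beta^{-n}$. ∎

**Theorem 3** *If $k\le T\le N/k$, then for every learner and every $\epsilon>0$, with high probability $U_T\le V_1+\epsilon$ against the random opponent.*

*Proof.* Apply Lemma 1 with $\epsilon/2$ and an arbitrary $\delta$. By Lemma 6, with high probability the play contains no cycle of length at most $n_0$. Its decomposition then bounds the total reward by $T(V_1+\epsilon/2)+n_0$. ∎

For the rest of this section let $T\le N^{5/8}/k^c$ and $C=1+T^2/N$. The exponents hidden in $\lesssim$ do not depend on $c$. A simple birthday bound will not suffice, since Lemma 4 shows that a learner can manufacture collisions. We prove that it can do so only about $C$ times, and that these collisions do not close a short cycle.

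### 5.1 Returns are rare

**Lemma 7** *With probability at least $1-N^{-2}$, every word of $r\le k$ outcomes is a suffix of at most $n_r=2T\beta^{-r}+k^2$ visited states.*

*Proof.* List the visited states ending in a word $w$ in order of discovery. Their replies are independent and uniform. By Hoeffding's inequality and a union bound over $e^{O(k)}$ choices, for all $w$, $b$ and $n\le T$, at most $n/\beta+k^{2/3}\sqrt n$ of the first $n$ have reply $b$.

Apart from $x_0$, distinct visited states ending in $w(a,b)$ follow distinct visited states ending in $w$ with reply $b$. The counts $n$ for $w$ and $n'$ for $w(a,b)$ therefore satisfy $\sqrt{n'}\le\sqrt{n/\beta}+\beta k^{2/3}$. Iterating from the empty word bounds the square root of the count by $\sqrt{T\beta^{-r}}+O(k^{2/3})$. ∎

A *run* is a maximal interval of fresh rounds. Let $\rho$ be the number of runs.

**Lemma 8** $\mathbb E\rho\lesssim C$.

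*Proof.* Write out the default history followed by all outcomes played. Let $\lambda_t$ be the largest $r\le k$ such that the last $r$ outcomes of $x_t$ also occur earlier in this word. Round $t$ is fresh exactly when $\lambda_t<k$, and $\lambda_{t+1}\le\lambda_t+1$. Put $j=\lceil5\log_\beta k\rceil$ and $m=k-j$. Let $D$ count the rounds with $\lambda_t=m$. The failure event of Lemma 7 contributes at most one to each expectation below.

We first bound $\rho$ by $D$. The word traces a walk whose vertices are its factors of length $m$ and whose edges are its factors of length $m+1$. The number of vertices with at least two outgoing edges is at most the number of times a new edge enters an old vertex, which is at most $D+j$. Every run after the first begins when a new action is tried at an old state. The suffix of that state is such a vertex. Since $n_m\le2k^2$, we obtain
$$\rho\le1+2\alpha k^2(D+j).$$

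Next let $\rho'$ count the runs that contain a round with $\lambda_t=m$. Each such round is either among the first $k$ rounds of its run or preceded by $k$ fresh rounds. In the second case $m$ fresh replies repeat an earlier stretch, which has probability at most $\beta^{-m}$ for each pair of positions. Thus
$$\mathbb ED\le k\,\mathbb E\rho'+T(T+k)\beta^{-m}.\tag{2}$$

In each completed run counted by $\rho'$, the last round with $\lambda_t\le m$ has $\lambda_t=m$ and $\lambda_{t+j}>m$. Given the past and $\lambda_t=m$, we bound the probability that $\lambda_{t+j}>m$. The next $j$ rounds are fresh, and they must complete a copy of a length-$m$ factor ending at some time $t'+j$ with $t'<t$.

If $0\le t'\le t-j$, then $x_{t'}$ shares $m-j$ final outcomes with $x_t$. There are at most $2k^2$ such states. Following the agent's actions from any one of them, through known entries, prescribes each of the next $j$ replies. There are at most $k$ other values of $t'$, and each also prescribes those replies. The probability is therefore at most $3k^2\beta^{-j}\le3k^{-3}$.

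It follows that $\mathbb E\rho'\le2+3k^{-3}\,\mathbb ED$. Substituting in (2) gives $\mathbb ED\lesssim C$. ∎

The *parent* of a visited state other than $x_0$ is the state from which it was first reached. This makes the visited states a tree.

For $1\le i\le k$, write $x\prec_i y$ if the last $k-i$ outcomes of $x$ are the first $k-i$ outcomes of $y$. The triple $(x,y,i)$ then determines the only possible path of length $i$ from $x$ to $y$. Call it a *candidate* if $x$ and $y$ are visited and $x$ is not the $i$-th ancestor of $y$. Give it weight $\beta^{1-i}$, and let $W$ be the total weight of all candidates.

**Lemma 9** *There is a deterministic $\Lambda$ with $C\le\Lambda\lesssim C$ such that, with high probability, $\rho\le\Lambda$ and $W\le\Lambda$. When $\rho\le\Lambda$ and the bounds of Lemma 7 hold, every state $x$ satisfies*
$$\beta^{-i}\,\#\{\text{visited }y:x\prec_iy\}\lesssim T/N+C\beta^{-i}.\tag{3}$$

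*Proof.* Call a visited state *regular* if the $k$ rounds before its discovery were fresh. At most $k\rho$ states are irregular.

For fixed $y$ and $i$, at most $n_{k-i}$ visited states $x$ have $x\prec_iy$. A regular state is determined by its $i$-th ancestor, since it was discovered exactly $i$ rounds later. So for fixed $x$ and $i$, at most $n_{k-i}$ regular states $y$ have $x\prec_iy$. This proves (3). Since $\beta^{1-i}n_{k-i}\lesssim1$, it also shows that candidates with an irregular endpoint have total weight $\lesssim\rho$.

A candidate with regular endpoints, discovered at times $s$ and $t$, has $s\ne t-i$. Two different stretches of $k-i$ fresh replies must then agree, which has probability at most $\beta^{i-k}$. These candidates have expected total weight at most $k\beta T^2/N$. Lemma 8 and Markov's inequality finish the proof. ∎

### 5.2 Short cycles cannot be closed

**Lemma 10** *Let $\ell=k^4\Lambda$. If $c$ is a sufficiently large absolute constant, then with high probability no simple cycle of length at most $\ell$ consists entirely of visited states.*

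*Proof.* Lemma 6 handles lengths up to $k$. For longer cycles, stop the play just before adding a state that would violate a bound of Lemma 7 or 9. With high probability this changes nothing. Given the stopped play, the entries at unvisited states are independent and uniform.

*Step 1: few pairs are nearly connected.* For visited $z$ and $x$, write $z\leadsto x$ if $G$ has a simple path from $z$ to $x$, of length at most $\ell$, with no $k$ consecutive unvisited states. We allow $z=x$. Let $P$ count these pairs.

A *link* is a candidate whose path lies in $G$ and whose interior states are distinct and unvisited. Given the play, a candidate is a link with probability at most its weight. Let $J$ be the number of links and $J'$ the number of states at which a link ends.

A path witnessing $z\leadsto x$ consists of tree edges and links. At most $(\ell+1)T$ pairs use only tree edges. For the others, $z$ is an ancestor, within distance $\ell$, of the start of a link. Also, $x$ was discovered at most $\ell$ rounds after the end state of a link or the first state of a run. Hence
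$$P\le(\ell+1)T+(\ell+1)^2J(J'+\rho).$$

Condition on one particular link. Links that avoid its interior have expected number at most $W$. For a link that meets its interior, consider the last shared interior state. If this state is $i$ steps from the end of that link, the remaining steps lie in $G$ with probability at most $\beta^{1-i}$. By (3), the expected number of end states reached in this way is $\lesssim C$. Thus $\mathbb E[JJ']\lesssim C^2$, and
$$\mathbb EP\lesssim TC+C^4.\tag{4}$$

*Step 2: the last gap.* Suppose a simple cycle of length in $(k,\ell]$ is eventually fully visited. Consider the first time at which it has no $k$ consecutive states that are still undiscovered. Let $y$ be the state discovered then. Since the length exceeds $k$, the cycle contains an earlier-discovered state. Let $x$ and $z$ be the nearest such states before and after $y$, at distances $i$ and $i'$. Then
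$$x\prec_iy\prec_{i'}z,\qquad i,i'\le k,\qquad i+i'-1\ge k.\tag{5}$$
Moreover, either $(x,y,i)$ is a candidate, or $i=1$ and $x$ is the parent of $y$.

Fix the play up to the arrival at $y$, and fix $x,z,i,i'$. The $i+i'-1$ states strictly between $x$ and $z$ are then determined. We need only consider the case where they are distinct and their entries are unknown. They form the required path with probability at most $\beta^{1-i-i'}$.

The rest of the cycle is a simple path from $z$ to $x$, shorter than $\ell$, that avoids these states and has no $k$ consecutive undiscovered states. The existence of such a path depends only on other entries, and it implies $z\leadsto x$. So the probability of a short visited cycle is at most the expected sum of $\beta^{1-i-i'}$ over the tuples in (5) for which such a path exists. We bound the sum in four cases, which cover all tuples.

1. *$i=1$ and $x$ is the parent of $y$.* Then $i'=k$ and $z\leadsto y$. The contribution is at most $P/N$.
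2. *$(x,y,i)$ is a candidate and $i'\ge k/2$.* By (3) and $W\le\Lambda$, the contribution is $\lesssim C(T/N+C/\sqrt N)$.
3. *$i'<k/2$ and $T\beta^{i'-k}\le1$.* Each pair $z\leadsto x$ admits at most $n_{k-i'}\lesssim1$ states $y$, and each term is at most $1/N$. The contribution is $\lesssim P/N$.
4. *$i'<k/2$ and $T\beta^{i'-k}>1$.* Here $i>i'$. By Lemma 7, each $z$ admits $\lesssim T\beta^{i'-k}$ states $y$, and each $y$ admits $\lesssim T\beta^{i-k}$ states $x$. The contribution is $\lesssim T^3/N^2$.

With (4), the probability is
$$\lesssim\frac{TC}N+\frac{C^4}N+\frac{C^2}{\sqrt N}.$$
Since $C\le2N^{1/4}k^{-2c}$ and $T\le N^{5/8}$, this tends to zero for large $c$. ∎

### 5.3 The thresholds

**Theorem 4** *There is an absolute constant $c$ such that, if $k^c\le T\le N^{5/8}/k^c$, then for every learner and every $\epsilon>0$, with high probability $U_T\le V_0+\epsilon$ against the random opponent. In this range a constant action achieves $U_T\ge V_0-\epsilon$ with high probability.*

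*Proof.* By Azuma's inequality, with high probability every interval of $n$ consecutive fresh rounds earns at most $nV_0+k\sqrt n$.

Call an edge *ordinary* if it joins the states of two consecutive fresh rounds. Every other edge of $G$ between visited states either begins a run or is a candidate of weight one. There are at most $2\Lambda$ such edges. Consecutive ordinary edges were first played in consecutive fresh rounds. By the Cauchy–Schwarz inequality, a simple path or cycle of $n$ edges on visited states therefore earns at most
$$nV_0+2\Lambda+k\sqrt{(2\Lambda+1)n}.$$
For $n\ge\ell$ this is at most $n(V_0+3/k)$.

By Lemma 10, every cycle in the decomposition of the play has length above $\ell$. The total reward is thus at most $T(V_0+3/k)+\ell+1$, and $\ell=o(T)$ when $c$ is large.

Finally, always playing the action that defines $V_0$ produces one run, possibly followed by repetitions of one cycle. That cycle is longer than $\ell$. The lower-tail form of the same concentration bound gives the second claim. ∎

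Define the *optimal training period* as the least $T_0$ for which some learner, with probability at least $1-\epsilon$, has $U_T\ge V^*-\epsilon$ for all $T\ge T_0$.

**Corollary 1** *Fix a nontrivial game with $\alpha\ge\beta\ge2$ and a sufficiently small $\epsilon>0$. Up to factors polynomial in $k$, the optimal training period against the random opponent is $N^{5/8}$ if at least $\beta$ outcomes attain $\max R$, and $N$ otherwise.*

*Proof.* In the first case $V_1=\max R>V_0$. By Theorem 1, $V^*$ tends to $V_1$ in probability, and Theorems 1 and 4 give the claim.

In the second case $V_1<\max R$. The state that repeats one best outcome has a loop with probability $1/\beta$. Independently, the branching process in Lemma 5 survives with positive probability. That proof then shows that the loop is reachable with high probability. So $V^*=\max R$ with probability bounded away from zero, and Theorems 2 and 3 apply. ∎

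Matching Pennies and Rock-Paper-Scissors fall in the first case. The Prisoner's Dilemma falls in the second.

## 6 Discussion

The other two criteria of [Powers and Shoham, 2005] can be added without changing the exponents.

For safety, the agent switches permanently to maximin play in either of two events: training has not produced, by its deadline, a closed walk worth nearly the security value; or the opponent later departs from that walk. Since $V_1\ge V_0$ and $V_0$ is at least the security value, the guarantees above are unaffected.

For self-play, both players open with a designated action for $\lceil\log k\rceil$ rounds. If both do so, they follow an agreed periodic sequence approximating a Pareto-efficient, individually rational payoff pair, and revert to maximin play after any departure. Against the random opponent these opening rounds are fresh with high probability, so it passes the test with vanishing probability.

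All three criteria can thus be met for all but an $\epsilon$ fraction of deterministic memory-$k$ opponents, for large $k$. No minimum action probability is needed, and the benchmark is the best response from the start of the game.

The exponential cost comes from the opponent's memory of its own actions. Without that memory, the typical case is very different.

**Proposition 1** *Let the opponent be a uniformly random table $A^k\to B$ that depends only on the agent's actions. For every $\epsilon>0$ and all large $k$, an $\epsilon$-best response can be found in $O(k)$ rounds with probability at least $1-\epsilon$.*

*Proof.* The proof of Lemma 1 applies with action words as states. So it suffices to show that some cycle of bounded length earns at least $V_1-\epsilon/2$ with probability at least $1-\epsilon/2$. The agent can then try every action cycle of bounded length, at $O(k)$ rounds each.

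Mix a maximizer defining $V_1$ slightly with the uniform distribution, so that its entropy exceeds $\log\beta$. For some $\eta>0$ and every large prime $n$, this gives at least $\beta^ne^{\eta n}$ outcome words of length $n$ with mean at least $V_1-\epsilon/2$ and a nonconstant action word.

For $k\ge n$, each such action word visits $n$ distinct states, and different rotation classes visit disjoint sets of states. The classes therefore succeed independently, with probabilities summing to at least $e^{\eta n}/n$. Take $n$ large. ∎

## 7 Conclusions and Future Work

Against a typical deterministic opponent with bounded memory, the training period is governed by how often the learner can return to a familiar history. This yields an asymptotically exact learning curve, with thresholds at $\beta^{5k/8}$ and $\beta^k$, although the opponent's table has $(\alpha\beta)^k$ entries. The results have four main limitations:

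1. **Uniform Tables:** The guarantees are averages over opponents. They say nothing about a particular strategy, and biased tables may have other exponents.
2. **Deterministic Play:** The algorithms rely on exact replay, so they do not cover randomized opponents or noisy actions.
3. **Action Counts:** The merging procedure needs $\alpha\ge\beta$. The lower bounds in Theorems 3 and 4 do not use this, but we do not know the first threshold when $\alpha<\beta$.
4. **Polynomial Factors:** We have not determined the power of $k$ at either threshold, or the dependence on $\epsilon$.

## References

[Aldous, 1992] David Aldous. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1:281–293, 1992.

[Arora *et al.*, 2012] Raman Arora, Ofer Dekel, and Ambuj Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

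[Athreya and Ney, 1972] Krishna Athreya and Peter Ney. *Branching Processes*. Springer, 1972.

[Biggins, 1976] John Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 8:446–459, 1976.

[Brafman and Tennenholtz, 2002] Ronen Brafman and Moshe Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

[Chakraborty and Stone, 2014] Doran Chakraborty and Peter Stone. Multiagent learning in the presence of memory-bounded agents. *Autonomous Agents and Multi-Agent Systems*, 28:182–213, 2014.

[Cheng, 2026] Yilin Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[Fortnow and Whang, 1994] Lance Fortnow and Duke Whang. Optimality and domination in repeated games with bounded players. In *STOC*, 1994.

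[Freund *et al.*, 1997] Yoav Freund, Michael Kearns, Dana Ron, Ronitt Rubinfeld, Robert Schapire, and Linda Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 138:23–48, 1997.

[Gossner *et al.*, 2006] Olivier Gossner, Penélope Hernández, and Abraham Neyman. Optimal use of communication resources. *Econometrica*, 74:1603–1636, 2006.

[Kelsey and Kohno, 2006] John Kelsey and Tadayoshi Kohno. Herding hash functions and the Nostradamus attack. In *EUROCRYPT*, 2006.

[Kingman, 1975] John Kingman. The first birth problem for an age-dependent branching process. *Annals of Probability*, 3:790–801, 1975.

[Liu *et al.*, 2026] Mingyang Liu, Asuman Ozdaglar, Tiancheng Yu, and Kaiqing Zhang. Regret minimization with adaptive opponents in repeated games. arXiv:2606.06486, 2026.

[Ortner, 2010] Ronald Ortner. Online regret bounds for Markov decision processes with deterministic transitions. *Theoretical Computer Science*, 411:2684–2695, 2010.

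[Peretz, 2012] Ron Peretz. The strategic value of recall. *Games and Economic Behavior*, 74:332–351, 2012.

[Powers and Shoham, 2005] Rob Powers and Yoav Shoham. Learning against opponents with bounded memory. In *IJCAI*, 2005.

[van Oorschot and Wiener, 1999] Paul van Oorschot and Michael Wiener. Parallel collision search with cryptanalytic applications. *Journal of Cryptology*, 12:1–28, 1999.
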